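# A Short Proof of the Sample Complexity of Bilinear $\pi$ Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bilinear $\pi$ learning is a primal-dual method that solves large average-reward Markov decision processes (MDP) from features and sampled transitions. Chen, Li and Wang (2018) bounded the suboptimality of its output by a statistical error plus two approximation errors. In this note, we give a short proof of their theorem, with the same algorithm, stepsizes and assumptions, and with explicit constants. The proof rests on one observation: on every sampled transition, the temporal difference cancels between the primal and dual updates. What remains is a scalar inequality whose expectation controls the Bellman slack of the iterates, whether or not the MDP is realizable.

## 1 Introduction

An MDP with a very large number of states and actions is usually solved through a low-dimensional model. Bilinear $\pi$ learning (Chen et al., 2018) uses $D$ state features to model the value function, and their products with $U$ action features to model the state-action distribution. It draws one transition per iteration from a generative model and uses it to update both models.

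The main result of Chen et al. (2018), their Theorem 4, bounds the average reward lost by the resulting policy. Their proof has five stages:

1. a drift lemma for the dual iterate, based on the mean and second moment of its gradient estimator;
2. a similar lemma for the primal iterate;
3. a bound on an inexact duality gap;
4. a conversion of that gap into a policy guarantee in the realizable case;
5. a decomposition of the gap, with three residual terms, for the general case.

Our aim is to reach the same theorem directly.

**Contributions.** Our proof consists of one deterministic inequality, three short expectations, and the usual comparison of state marginals. Two changes make this possible.

- We add the two updates *before* taking expectations. The term that couples them is then a single real number, which cancels. The mean gradients and the Lagrangian never have to be computed.
- We read the surviving importance weight as a change of sampling distribution, and compare at once with the optimal value function and state-action distribution. Each approximation error then costs one inequality. No duality-gap theorem, gap decomposition or preliminary realizable case is needed.

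From convex optimization we quote only the two textbook projection inequalities that the original proof also quotes. The elementary estimates we use are classical, and Section 5 gives their sources.

**Notations.** We write $[n]=\{1,\dots,n\}$. For matrices, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, $\|\cdot\|_{1,1}$ is the sum of the absolute entries, and $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row. The Kullback-Leibler divergence is $D_{KL}(q\|p)=\sum_k q_k\log(q_k/p_k)$, where terms with $q_k=0$ vanish.

## 2 Preliminaries

### 2.1 Average-Reward MDP

The MDP has $S$ states, finitely many actions, transition probabilities $P_a(s,s')$ and rewards $r_a(s)\in[0,1]$. Every stationary policy $\pi$ is assumed to induce an ergodic chain, with stationary distribution $\nu^\pi$. Its state-action distribution is $\mu^\pi_{s,a}=\nu^\pi_s\pi_{s,a}$, and its average reward is $\bar v^\pi=\sum_{s,a}\mu^\pi_{s,a}r_a(s)$. We write $\mu^*$ and $\bar v^*$ for these quantities under an optimal policy.

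For a transition $(s,a,s')$ and a vector $v\in\mathbb R^S$, define the *shaped reward*
$$R(v)=r_a(s)+v_{s'}-v_s .$$
Let $\mathbf E_{s,a}$ denote expectation over $s'\sim P_a(s,\cdot)$, and let $\mathbf E_\mu$ average over $(s,a)\sim\mu$ as well. Under $\mu^\pi$, the states $s$ and $s'$ have the same law. Hence
$$\mathbf E_{\mu^\pi}[R(v)]=\bar v^\pi\qquad\text{for every }\pi\text{ and every }v. \tag{1}$$

### 2.2 Bellman Equation

In this notation, the Bellman equation (Puterman, 1994, Chapter 8) reads $\max_a\mathbf E_{s,a}[R(v^*)]=\bar v^*$ for all $s$. We fix any solution $v^*$. Its *Bellman slack* is
$$\delta_{s,a}=\bar v^*-\mathbf E_{s,a}[R(v^*)]\ \ge\ 0. \tag{2}$$

## 3 Bilinear $\pi$ Learning

### 3.1 State and Action Features

**Assumption 1** (Features). *The columns $\phi_1,\dots,\phi_D$ of $\Phi$ are linearly independent probability distributions on states. The columns $\psi_1,\dots,\psi_U$ of $\Psi$ are linearly independent probability distributions on actions.*

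Let $\phi(s)\in\mathbb R^D$ be the feature vector of state $s$, and put
$$N=DU,\qquad G=\|\Phi\|_{2,\infty},\qquad \lambda=\lambda_{\min}(\Phi^\top\Phi)>0,\qquad c_\Phi=G/\lambda .$$
A vector $\theta\in\mathbb R^D$ represents the value function $\Phi\theta$. A distribution $p$ on $[D]\times[U]$ represents $\mu(p)=\Phi p\Psi^\top$. This is the law of $(s,a)$ when $(i,u)\sim p$ and then, independently, $s\sim\phi_i$ and $a\sim\psi_u$.

### 3.2 The Algorithm

The following is Algorithm 1 of Chen et al. (2018), with their $(\tilde v^t,\tilde\mu^t)$ renamed $(\theta^t,p^t)$. The sets $\mathcal V,\mathcal U$ and the parameters $\alpha,\beta,M$ are given in Section 4.1.

---

**Algorithm 1** Bilinear $\pi$ Learning

Start with $\theta^1=0$ and $p^1$ uniform. For $t=1,\dots,T$:

1. Draw $k=(i,u)\sim p^t$, then $s\sim\phi_i$, $a\sim\psi_u$ and $s'\sim P_a(s,\cdot)$.
2. Set $g=\phi(s')-\phi(s)$ and $\ell=M-R(\Phi\theta^t)$.
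3. Let $\theta^{t+1}=\Pi_{\mathcal V}(\theta^t-\alpha g)$.
4. Multiply entry $k$ of $p^t$ by $\exp(-\beta\ell/p^t_k)$ and normalize, obtaining $y$. Let $p^{t+1}=\Pi_{\mathcal U}(y)$.

With $\hat\mu=\frac1T\sum_{t=1}^T\mu(p^t)$, output the policy $\hat\pi_{s,a}=\hat\mu_{s,a}/\sum_b\hat\mu_{s,b}$.

---

Here $\Pi_{\mathcal V}$ is the Euclidean projection, and $\Pi_{\mathcal U}(y)$ minimizes $D_{KL}(\cdot\|y)$ over $\mathcal U$. For closed convex sets $\mathcal V,\mathcal U$, any $w\in\mathcal V$, and any $q\in\mathcal U$ with $D_{KL}(q\|y)<\infty$,
$$\|\Pi_{\mathcal V}(z)-w\|_2\le\|z-w\|_2,\qquad D_{KL}(q\|\Pi_{\mathcal U}(y))\le D_{KL}(q\|y). \tag{3}$$
The first inequality is nonexpansiveness. The second follows from the Pythagorean inequality for relative entropy (Cover and Thomas, 2006, Theorem 11.6.1).

## 4 Sample Complexity

### 4.1 Assumptions

We keep the remaining assumptions and all parameter choices of Chen et al. (2018).

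**Assumption 2** (Ergodicity). *For some $\tau>1$, every stationary policy $\pi$ is ergodic and satisfies $\frac1{\sqrt\tau S}\le\nu^\pi_s\le\frac{\sqrt\tau}S$ for all $s$.*

**Assumption 3** (Mixing). *The number $t_{mix}\ge1$ bounds the time that any stationary policy needs, from any state, to come within total variation $1/4$ of stationarity.*

Abbreviate $h=t_{mix}$. The constraint sets are
$$\mathcal V=\{\theta:\|\Phi\theta\|_\infty\le2h\},\qquad \mathcal U=\Big\{p\ge0:\ \|p\|_{1,1}=1,\ \ \sum_a\mu(p)_{s,a}\ge\tfrac1{\sqrt\tau S}\ \ \forall s\Big\}.$$
The algorithm presupposes that $\mathcal U$ is nonempty. The parameters are
$$\alpha=\frac h{\lambda G}\sqrt{\frac DT},\qquad \beta=\frac1{5h}\sqrt{\frac{\log N}{TN}},\qquad M=4h+1\le5h. \tag{4}$$
Thus $|R(\Phi\theta)|\le M$ for all $\theta\in\mathcal V$, and $0\le\ell\le2M$ in every iteration.

### 4.2 Convergence to an Approximately Optimal Policy

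Define the approximation errors
$$\epsilon_v=\min_{w\in\mathcal V}\|\Phi w-v^*\|_\infty,\qquad \epsilon_\mu=\min_{q\in\mathcal U}\|\mu(q)-\mu^*\|_{1,1}.$$
The following is Theorem 4 of Chen et al. (2018), with explicit constants in place of $\tilde{\mathcal O}(\cdot)$.

**Theorem 1 (Policy Guarantee).** *Under Assumptions 1–3, for every $T\ge1$, the output of Algorithm 1 satisfies*
$$\bar v^*-\mathbf E[\bar v^{\hat\pi}]\le2\tau\left(t_{mix}\Big(3c_\Phi+15\sqrt{U\log(DU)}\Big)\sqrt{\frac DT}+2\epsilon_v+5t_{mix}\,\epsilon_\mu\right).$$

Let $w$ and $q$ attain the two minima above, and set
$$W_t=\frac{\|\theta^t-w\|_2^2}{2\alpha}+\frac{D_{KL}(q\|p^t)}\beta\ \ge\ 0 .$$
We need one lemma, which involves no probability.

**Lemma 1.** *For any $\alpha,\beta>0$, on every sample path, each $W_t$ is finite and*
$$W_{t+1}-W_t\le\frac{q_k}{p^t_k}\,\ell+R(\Phi w)-M+\frac{2\beta M^2}{p^t_k}+\alpha G^2, \tag{5}$$
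*where $k$, $\ell$ and $R$ refer to the sample of iteration $t$.*

The lemma is the sum of the two displays in Appendix A.

*Proof of Theorem 1.* Since $\lambda\le\sum_s\phi_1(s)^2\le G$, we have $c_\Phi\ge1$, and the claim is trivial for $T=1$. Let $T\ge2$.

*Step 1: the slack controls the policy.* The iterates $p^2,\dots,p^T$ lie in $\mathcal U$. So $\hat\mu$ gives each state $s$ mass at least $\frac1{2\sqrt\tau S}\ge\frac{\nu_s^{\hat\pi}}{2\tau}$. Both $\hat\mu$ and $\mu^{\hat\pi}$ choose actions according to $\hat\pi$, whence $\mu^{\hat\pi}\le2\tau\hat\mu$. By (1) and (2),
$$\bar v^*-\bar v^{\hat\pi}=\langle\mu^{\hat\pi},\delta\rangle\le2\tau\langle\hat\mu,\delta\rangle. \tag{6}$$

*Step 2: the potential controls the slack.* Let $\mathbf E_t$ denote expectation given the first $t-1$ iterations. Because $W_t$ is finite, $p^t$ is positive wherever $q$ is. The weight $q_k/p^t_k$ therefore turns sampling from $p^t$ into sampling from $q$. The three random terms on the right of (5) satisfy
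$$
\begin{aligned}
\mathbf E_t\big[q_k\ell/p^t_k\big]&=M-\mathbf E_{\mu(q)}[R(\Phi\theta^t)]\le M-\bar v^*+M\epsilon_\mu,\\
\mathbf E_t[R(\Phi w)]&\le\mathbf E_t[R(v^*)]+2\epsilon_v=\bar v^*-\langle\mu(p^t),\delta\rangle+2\epsilon_v,\\
\mathbf E_t\big[1/p^t_k\big]&\le N .
\end{aligned}
$$
In the first line we replaced $\mu(q)$ by $\mu^*$, using $|R(\Phi\theta^t)|\le M$, and then applied (1). In the second we replaced $\Phi w$ by $v^*$ at $s$ and $s'$, and then applied (2).

On substitution into (5), the terms $\pm M$ and $\pm\bar v^*$ cancel. Averaging over $t$ and dropping $W_{T+1}\ge0$ gives
$$\mathbf E\langle\hat\mu,\delta\rangle\le\frac{W_1}T+\alpha G^2+2\beta M^2N+2\epsilon_v+M\epsilon_\mu. \tag{7}$$

*Step 3: constants.* Each entry of $\Phi^\top(\Phi w)$ is an average of entries of $\Phi w$, so $\lambda\|w\|_2\le\|\Phi^\top\Phi w\|_2\le2h\sqrt D$. Also $D_{KL}(q\|p^1)\le\log N$. By (4), the first three terms on the right of (7) total at most
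$$\Big(\frac{2h^2D}{\alpha\lambda^2T}+\alpha G^2\Big)+\Big(\frac{\log N}{\beta T}+50\beta h^2N\Big)=3hc_\Phi\sqrt{\frac DT}+15h\sqrt{\frac{N\log N}T}.$$
(If $N=1$, then (4) gives $\beta=0$. The iterates do not depend on $\beta$ in that case, so we let $\beta\downarrow0$ in the bound.) Combining this with (6) and (7) proves the theorem. $\square$

**Remark.** The proof uses only the upper bound in Assumption 2, and it uses $t_{mix}\geq 1$ only as a parameter of the algorithm. The factor $2$ in (6) can be replaced by $T/(T-1)$. It accounts for the fact that the uniform initial point need not lie in $\mathcal U$, a minor point that the original proof passes over.

### 4.3 The Realizable Case

Chen et al. (2018) work with a solution $v^*$ satisfying $\|v^*\|_\infty\le2t_{mix}$, which exists by Lemma 1 of Wang (2017). With this convention, their Theorem 3 follows at once.

**Corollary 1.** *Suppose in addition that this $v^*$ equals $\Phi w$ for some $w$, and that $\mu^*=\Phi q\Psi^\top$ for some $q\ge0$. Then Theorem 1 holds with $\epsilon_v=\epsilon_\mu=0$.*

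*Proof.* The normalization of $v^*$ gives $w\in\mathcal V$. By Assumption 1, $q$ has the same total mass as $\mu^*$, namely one. The lower bound in Assumption 2 then gives $q\in\mathcal U$. $\square$

In this case, $\mathcal O\big(\tau^2t_{mix}^2D(c_\Phi^2+U\log(DU))/\epsilon^2\big)$ samples suffice for an expected loss of at most $\epsilon\in(0,1]$.

## 5 Related Literature

The closest work is Chen et al. (2018), together with its tabular predecessor, Wang (2017). The algorithm, the theorem, the two parts of $W_t$ and the bound on $\|w\|_2$ come from these papers. So does Step 1, apart from the treatment of the initial point. In particular, the identity in (6) is Lemma 2 of Wang (2017). Our contribution is the passage through (5) to (7), which replaces Lemmas 1 and 2, Theorem 2 and Appendix C of Chen et al. (2018).

The ingredients of Lemma 1 are standard in online learning. Its two estimates are the one-step bounds for projected gradient descent (Zinkevich, 2003) and for exponential weights with importance sampling (Auer et al., 2002). Adding two divergences is the usual device in stochastic mirror descent for saddle points (Nemirovski et al., 2009). Cancelling the realized payoff between two players is familiar from Freund and Schapire (1999). Identity (1) is the average-reward form of potential-based reward shaping (Ng et al., 1999).

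We know of no other proof of Theorem 1, as later analyses concern different algorithms. Cheng et al. (2020) reduce discounted problems to online learning and separate regret from approximation error. Jin and Sidford (2020) remove $\tau$ for tabular average-reward problems, and Neu and Okolo (2024) remove the need to know the scale of the value function. These arguments achieve more in their own settings, but they must handle comparators that depend on the run. Here the comparators $w$ and $q$ are fixed in advance.

Finally, Bas-Serrano and Neu (2020) show by example that realizability alone does not make a solution of the reduced saddle-point problem a good policy. They suggest that this may indicate a problem with the results of Chen et al. (2018). There is no conflict with Theorem 1: the bad dual point in their example gives zero mass to a state, so it lies outside $\mathcal U$. Their separate observation that $\tau$ can be very large applies equally to our statement.

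## 6 Summary

We have proved the main guarantee for bilinear $\pi$ learning from one inequality about a single sampled transition. The current value estimate cancels from the sum of the two updates, except in an importance-weighted term. Stationarity of $\mu^*$ removes it from that term as well, up to the approximation error. The Bellman slack that remains bounds the loss of the output policy.

## A Proof of Lemma 1

*Proof.* The value $W_1$ is finite, so by induction it suffices to prove (5) when $W_t$ is finite. Write $\theta=\theta^t$ and $p=p^t$. By (3), the projections cannot increase the potential, so we may ignore them.

The features are nonnegative, so $\|g\|_2^2\le2G^2$. Moreover, $g^\top(w-\theta)=R(\Phi w)-R(\Phi\theta)$. Hence
$$\frac{\|\theta-\alpha g-w\|_2^2-\|\theta-w\|_2^2}{2\alpha}=g^\top(w-\theta)+\frac\alpha2\|g\|_2^2\le\ell+R(\Phi w)-M+\alpha G^2 .$$

Put $x=\beta\ell/p_k\ge0$. The normalizing constant of $y$ is $Z=1+p_k(e^{-x}-1)$, and $\log Z\le Z-1\le p_k(-x+x^2/2)$. Hence
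$$\frac{D_{KL}(q\|y)-D_{KL}(q\|p)}\beta=\frac{q_kx+\log Z}\beta\le-\ell+\frac{q_k}{p_k}\,\ell+\frac{\beta\ell^2}{2p_k}.$$

Add the two displays. The terms $\ell$ and $-\ell$ cancel, and $\ell^2\le4M^2$ gives (5). $\square$
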